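# Linear Convergence without an Auxiliary Function for Strongly Monotone Lipschitz-Type Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We consider equilibrium problems on a closed convex subset of an arbitrary real Banach space. The bifunction is convex and lower semicontinuous in its second variable and satisfies the three-point inequality of Huang, Lan, and Teo at all triples of points. Without reflexivity, compactness, or a strongly convex auxiliary function, we prove that a unique solution exists and that a recursive scheme of inexact convex minimizations converges to it linearly. Each halving of the error bound uses at most $(160\kappa)^{10\sqrt\kappa}$ sections $f(x,\cdot)$ of the bifunction, where $\kappa$ is a condition number formed from the constants of the inequality. This cost cannot be made polynomial: for large $\kappa$, deterministic methods working with such sections need $\exp(\Omega(\kappa^{1/6}))$ of them per halving at high accuracy, in the worst case over finite-dimensional spaces.

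## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem, in the form given by Blum and Oettli [1], asks for $\hat x\in K$ with

$$f(\hat x,y)\ge 0,\quad\forall y\in K.\tag{1.1}$$

Two special cases will be mentioned below.

(1) For $T:K\to X^*$, the choice $f(x,y)=\langle T(x),y-x\rangle$ gives a variational inequality.

(2) If also $\eta:K\times K\to X$ and $\psi:K\to\mathbb R$ are given, one obtains a mixed variational-like inequality from

$$f(x,y)=\langle T(x),\eta(y,x)\rangle+\psi(y)-\psi(x).\tag{1.2}$$

The auxiliary problem principle [2, 3] solves (1.1) by repeatedly minimizing a section $f(x,\cdot)$ regularized by a strongly convex function $\varphi$. Huang, Lan, and Teo [4, Theorem 3.2] proved strong convergence of this iteration in reflexive spaces. Their main hypothesis is that, for some $a\le0$, $b>0$, and $c\in\mathbb R$,

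$$f(x,y)-f(x,z)-f(z,y)\ge a\|x-y\|^2+b\|x-z\|^2+c\|x-y\|\,\|x-z\|.\tag{1.3}$$

They require (1.3) when $x,y$ are consecutive iterates, and in their applications they verify it for all $x,y,z\in K$. They also assume that $f(x,\cdot)$ is affine, that a compactness condition holds, that a solution exists, and that $\varphi'$ is strongly monotone and weak-to-strong sequentially continuous. They give no rate.

Later work has retained a geometric assumption. Linear rates in Euclidean space appear in [5]. Strongly convergent methods in reflexive spaces with a suitable Bregman function appear in [6, 7]. The closest quantitative result that we know is the restarted mirror-prox method of Stonyakin et al. [8]. It converges linearly for strongly monotone Lipschitz-type bifunctions, at a cost proportional to a bound for a strongly convex function on the unit ball. For a strongly monotone Lipschitz operator on a ball, such a function is available, since Borchard and Wachsmuth [9, Theorem 2.6] showed that the space is then isomorphic to a Hilbert space. For bifunctions with convex sections it need not exist (Example 2.3).

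In this paper we assume only that the sections are convex and lower semicontinuous and that (1.3) holds on all of $K$. Theorem 3.2 gives existence, uniqueness, and a linear rate that does not depend on the space, for a new scheme that uses no $\varphi$. Theorem 3.4 does the same, at a higher cost, under strong monotonicity and the Lipschitz-type condition of Mastroeni [3]. Theorem 3.6 shows that no deterministic method using sections of $f$ has a space-independent cost polynomial in the condition number. Our upper and lower bounds are both exponential in a power of that number, but the powers do not match.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball and put $s(x,y)=-f(x,y)-f(y,x)$.

**Definition 2.1.** A bifunction $f$ is *convex* if, for each $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous. It is *of type $(a,b,c)$* if, in addition, (1.3) holds for all $x,y,z\in K$. In that case we set

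$$\kappa=\max\Big\{1,\frac{c^2-4ab}{4b^2}\Big\},\qquad \Lambda=\kappa b.\tag{2.1}$$

Each section of a convex bifunction has a continuous affine minorant, so it is bounded below on bounded sets.

**Lemma 2.2.** *If $f$ is of type $(a,b,c)$, then for all $x,y,z\in K$,*

$$f(x,y)\ge f(x,z)+f(z,y)-\Lambda\|x-y\|^2,\tag{2.2}$$

$$b\|x-y\|^2\le s(x,y)\le4\Lambda\|x-y\|^2,\tag{2.3}$$

$$f(x,y)+f(y,z)\ge f(x,z)-4\Lambda\|x-y\|^2-\Lambda\|y-z\|^2.\tag{2.4}$$

*Proof.* Minimizing the right side of (1.3) over the value of $\|x-z\|$ gives (2.2). Taking $y=x$ in (1.3) gives the lower bound in (2.3).

By (2.2), $s(x,y)\le s(x,z)+s(z,y)+2\Lambda\|x-y\|^2$. Let $N\ge2$ be a power of two and put $z_i=x+(i/N)(y-x)$. Repeated bisection yields

$$s(x,y)\le\sum_{i=0}^{N-1}s(z_i,z_{i+1})+4\Lambda\|x-y\|^2.$$

Convexity gives $f(z_i,z_{i-1})+f(z_i,z_{i+1})\ge0$ for $0<i<N$. Hence the sum is at most $-f(x,z_1)-f(y,z_{N-1})$. By lower semicontinuity, the upper limit of this expression as $N\to\infty$ is nonpositive. This proves (2.3).

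Finally, (2.2) gives $f(y,z)\ge f(y,x)+f(x,z)-\Lambda\|y-z\|^2$. Add $f(x,y)$ and use (2.3) to obtain (2.4). □

**Example 2.3.** Let $X=c_0$, let $|\cdot|$ be the $\ell_2$ norm, and let $K=\{x:|x|\le1\}$. Put

$$r(h)=\inf_{u\in\ell_2}\{|h-u|^2+\|u\|_\infty^2\},\qquad f(x,y)=|y|^2-|x|^2-r(y-x).$$

Each section is a supremum of affine functions that are continuous on $K$. Also $\frac12\|h\|_\infty^2\le r(h)\le\|h\|_\infty^2$. Thus $f$ is of type $(-1,\frac12,0)$.

The unit vectors $e_i\in K$ tend to zero weakly, so no strongly monotone $\varphi'$ on $K$ is weak-to-strong sequentially continuous. Moreover, no strongly convex function on $c_0$ is bounded on the unit ball, since its average over the points $\sum_{i\le N}\pm e_i$ grows at least linearly in $N$.

**Definition 2.4.** For a nonempty bounded convex set $C\subset K$ and $x\in C$, put

$$C_x=\tfrac12(x+C)\subset C,\qquad G_C(x)=-\inf_{y\in C_x}f(x,y).$$

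**Lemma 2.5.** *Let $f$ be convex and $x,y\in C$. Then*

$$f(x,x+\theta(y-x))\ge-2\theta\,G_C(x)\qquad(\tfrac12\le\theta\le1),\tag{2.5}$$

$$G_C(w)\le2G_{C_x}(w)+\tfrac12f(w,x)\qquad(w\in C_x).\tag{2.6}$$

*Proof.* The quotient $f(x,x+\theta(y-x))/\theta$ is nondecreasing in $\theta$, which gives (2.5). For (2.6), observe that

$$\frac12\Big(w+\frac{x+y}2\Big)=\frac12\cdot\frac{w+y}2+\frac x4+\frac w4 .$$

Therefore $-G_{C_x}(w)\le\frac12f(w,\frac{w+y}2)+\frac14f(w,x)$. Take the infimum over $y\in C$. □

The remaining lemmas are needed only for the lower bound. The first turns an operator with bounded curl into a bifunction.

**Lemma 2.6.** *Let $P$ be a polytope with nonempty interior in a finite-dimensional normed space $Y$. Let $A:Y\to Y^*$ be continuous, and locally affine outside a finite union $Z$ of hyperplanes. Suppose that, for some $\lambda\ge1$ and all $x\in P\setminus Z$ and $h,k\in Y$,*

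$$\langle A'(x)h,h\rangle\ge\|h\|^2,\qquad|\langle A'(x)h,k\rangle-\langle A'(x)k,h\rangle|\le\lambda\|h\|\|k\|.$$

*Then there is a bifunction $g$ on $P$ of type $(-\lambda^2,\frac18,-\frac\lambda2)$ with $g(x,y)\ge\langle A(x),y-x\rangle$.*

*Proof.* Put $\Gamma(x,y)=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt$. Integration along a segment and Green's formula on a triangle give

$$\langle A(z),y-z\rangle\le\Gamma(z,y)-\tfrac12\|y-z\|^2,\qquad|\Gamma(x,z)+\Gamma(z,y)-\Gamma(x,y)|\le\tfrac\lambda2\,l_1l_2,\tag{2.7}$$

where $l_1,l_2$ are the lengths of any two sides of the triangle $xyz$. These inequalities hold first for $z\notin Z$, and then on all of $P$ by continuity. Define

$$g(x,y)=\max_{z\in P}\big\{\Gamma(x,z)+\langle A(z),y-z\rangle-\lambda^2\|z-x\|^2\big\}.$$

This function is convex and continuous in $y$, and the choice $z=x$ gives the stated minorant. With $\alpha=\|z-x\|$ and $\beta=\|y-z\|$, the expression in braces is at most

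$$\Gamma(x,y)+\tfrac\lambda2\alpha\beta-\tfrac12\beta^2-\lambda^2\alpha^2\le\Gamma(x,y)-\tfrac14(\alpha^2+\beta^2).$$

Together with the choice $z=y$, this shows that

$$\Gamma(x,y)-\lambda^2\|x-y\|^2\le g(x,y)\le\Gamma(x,y)-\tfrac18\|x-y\|^2.$$

Hence $g(x,x)=0$, and (1.3) follows from these bounds and (2.7). □

We next construct a norm on a tree. The construction is in the spirit of James's tree space [10]. It uses the heavy paths of Sleator and Tarjan [11] and a dyadic form of Young's estimate for Stieltjes sums [12].

Fix integers $m,M\ge2$ and put $n=2^{m-1}$. Let $\mathcal T$ be the rooted $M$-ary tree with levels $0,\dots,n$. For $0\le j<m$, let $\mathcal T_j$ consist of the nodes whose level is divisible by $2^j$. A *$j$-edge* is a pair $(\nu,\mu)$ in $\mathcal T_j$ such that $\mu$ is a descendant of $\nu$ at distance $2^j$. An *antichain* is a set of nodes none of which descends from another. Put

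$$P=\Big\{x\in[0,1]^{\mathcal T}:\ x_\nu\ge\sum_{\mu\text{ child of }\nu}x_\mu\ \text{ for all }\nu\Big\}.$$

This polytope has nonempty interior. For $x\in P$, let $E_j(x)$ be the set of $j$-edges $(\nu,\mu)$ with $x_\mu>\max\{x_\nu/2,1/n\}$. Each node starts at most one such edge and ends at most one, so $E_j(x)$ forms disjoint downward paths. If $(\nu,\mu)\in E_j(x)$, then all $0$-edges between $\nu$ and $\mu$ belong to $E_0(x)$.

For $h\in\mathbb R^{\mathcal T}$ and $\mu\in\mathcal T_j$, put $D_j^xh(\mu)=h_\mu-h_\nu$ if there is an edge $(\nu,\mu)\in E_j(x)$, and $D_j^xh(\mu)=h_\mu$ otherwise. Define

$$Q_x(h)=\sum_{j=0}^{m-1}\sum_{\mu\in\mathcal T_j}\big(D_j^xh(\mu)\big)^2+m\sum_{\mu\text{ leaf}}h_\mu^2,\qquad\Omega_j^x(h,k)=\sum_{(\nu,\mu)\in E_j(x)}(h_\nu k_\mu-h_\mu k_\nu).$$

There are finitely many forms $Q_x$, and each is positive definite. We give $\mathbb R^{\mathcal T}$ the norm whose unit ball is the convex hull of the ellipsoids $\{Q_x\le1\}$, $x\in P$. In particular, $\|h\|^2\le Q_x(h)$ for every $x\in P$.

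**Lemma 2.7.** *For every leaf $\mu$, antichain $\mathcal A$, point $x\in P$, and $0\le j<m$,*

$$h_\mu^2\le\frac{\|h\|^2}m,\qquad\sum_{\nu\in\mathcal A}h_\nu^2\le m\|h\|^2,\qquad|\Omega_j^x(h,k)|\le15m^2\|h\|\|k\|.\tag{2.8}$$

*Proof.* By convexity, it suffices to prove the bounds $1/m$, $m$, and $15m^2$ when $Q_y(h)\le1$ and $Q_z(k)\le1$ for some $y,z\in P$. The first is immediate.

For the second, start at a node $\nu$ of positive level, and let $2^i$ be the largest power of two dividing that level. Either $h_\nu=D_i^yh(\nu)$, or $h_\nu=D_i^yh(\nu)+h_{\nu'}$ with $(\nu',\nu)\in E_i(y)$. In the latter case repeat at $\nu'$. At the root, use $h_{\rm root}=D_0^yh({\rm root})$.

Each step removes a nonzero binary digit of the level. Thus every $h_\nu$ is a sum of at most $m$ distinct terms $D_i^yh(\cdot)$, all taken at nodes of the $E_0(y)$-path through $\nu$ (possibly a single node). Distinct nodes of an antichain lie on distinct paths, so the Cauchy–Schwarz inequality gives the second bound.

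For the third, let $\ell_x(\nu)$ be the number of $i\in\{1,\dots,m-1\}$ with $x_\nu\le2^{-i}$. This function is nondecreasing down the tree. Suppose that it takes the same value at both ends of an $i$-edge. If that value is less than $m-1$, the edge belongs to $E_i(x)$. If it equals $m-1$, neither node ends an edge of $E_i(x)$. Applying this to $y$, we find that every $i$-edge $(\nu,\mu)$ with $\ell_y(\nu)=\ell_y(\mu)$ satisfies

$$|h_\mu-h_\nu|\le|D_i^yh(\mu)|+|D_i^yh(\nu)|.\tag{2.9}$$

The same holds for $k$ and $z$.

Put $\ell=\ell_x+\ell_y+\ell_z$, which takes at most $3m$ values. Delete from $E_j(x)$ the edges along which $\ell$ changes. The remaining edges divide $\{\nu\in\mathcal T_j:x_\nu>1/n\}$ into downward paths, possibly single nodes, which we call *segments*. If one node of this set descends from another and both have the same value of $\ell$, they lie in the same segment. Hence a choice of one node from each segment is a union of at most $3m$ antichains, and

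$$\sum_{\text{segments }\sigma}\ \max_{\nu\in\sigma}h_\nu^2\le3m^2.\tag{2.10}$$

The same holds for $k$. At most one deleted edge enters a given segment and at most one leaves it. The deleted edges therefore contribute at most $6m^2$ to $|\Omega_j^x(h,k)|$.

Let $\mathcal I$ be the family of all $i$-edges, $i\ge j$, with both ends in one segment. For $I=(\nu,\mu)$ write $\Delta_Ih=h_\mu-h_\nu$ and

$$[I]=h_\nu k_\mu-h_\mu k_\nu=h_\nu\Delta_Ik-k_\nu\Delta_Ih.$$

For each $i$, a node belongs to at most two $i$-edges of $\mathcal I$. So (2.9) gives $\sum_{\mathcal I}(\Delta_Ih)^2\le4$, and likewise for $k$. An $i$-edge $I\in\mathcal I$ with $i>j$ has an upper half $I'\in\mathcal I$ and a lower half $I''\in\mathcal I$, and

$$[I']+[I'']-[I]=\Delta_{I'}h\,\Delta_{I''}k-\Delta_{I''}h\,\Delta_{I'}k.$$

Sum this identity over all such $I$ and apply the Cauchy–Schwarz inequality. The sum of $[I]$ over the undeleted $j$-edges then differs by at most $4$ from its sum over the maximal members of $\mathcal I$.

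In each segment the maximal members correspond to the maximal dyadic subintervals of an interval of levels. There are at most two of each length, hence at most $2m$ in all. By (2.10), their total contribution is at most $4(6m^3)^{1/2}$. Finally, $6m^2+4+4(6m^3)^{1/2}\le15m^2$ for $m\ge2$. □

**Lemma 2.8.** *There is a bifunction $g$ on $P$ of type $(-900m^6,\frac18,-15m^3)$ such that $g(0,\xi)\ge0$ and $g(\xi,v)\le5m$ whenever $\xi\in P$ and $v$ is the indicator of a root-to-leaf branch.*

*Proof.* For $\nu\in\mathcal T_j$ put

$$A_j(x)_\nu=x_\nu+\frac1n-\max\Big(\Big\{\frac1n,\frac{x_\nu}2\Big\}\cup\{x_\mu:(\nu,\mu)\text{ is a }j\text{-edge}\}\Big),$$

and put $A_j(x)_\nu=0$ at the other nodes. Let $A=2\sum_jA_j+m\Pi$, where $\Pi$ is the coordinate projection onto the leaves. At a point $x\in P$ with no ties in these maxima,

$$\langle A_j'(x)h,k\rangle=\sum_{\nu\in\mathcal T_j}\gamma_\nu h_\nu k_\nu-\sum_{(\nu,\mu)\in E_j(x)}h_\mu k_\nu .$$

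Here $\gamma_\nu\in\{\frac12,1\}$, and $\gamma_\nu=1$ if $\nu$ starts an edge of $E_j(x)$. Hence $2\langle A_j'(x)h,h\rangle\ge\sum_\mu(D_j^xh(\mu))^2$, and so $\langle A'(x)h,h\rangle\ge Q_x(h)\ge\|h\|^2$. Also,

$$\langle A'(x)h,k\rangle-\langle A'(x)k,h\rangle=2\sum_j\Omega_j^x(h,k).$$

By (2.8), Lemma 2.6 applies with $\lambda=30m^3$ and gives $g$.

Since $A(0)=0$, we have $g(0,\xi)\ge0$. The vector $A_j(v)$ equals $1/n$ at the nonleaf nodes of $\mathcal T_j$ on the branch, equals $\frac12+\frac1n$ at its leaf, and vanishes elsewhere. Thus $A(v)\ge0$ and $\langle A(v),v\rangle\le5m$. Consequently,

$$g(\xi,v)\le-g(v,\xi)\le\langle A(v),v-\xi\rangle\le5m.\qquad\square$$

## 3. Main results

Let $C\subset K$ be nonempty and convex, with diameter at most $d$, where $d>0$. Our auxiliary problem is the following: choose any $x\in C$ and find $w\in C$ such that

$$f(x,y)-f(x,w)\ge-\tfrac12\Lambda d^2,\quad\forall y\in C.\tag{3.1}$$

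It is solvable because $f(x,\cdot)$ is bounded below on $C$.

We define procedures $S_q(C,d)$ recursively. The procedure $S_0(C,d)$ returns a solution of (3.1). The procedure $S_{q+1}(C,d)$ computes

$$w_0=S_q(C,d),\qquad w_1=S_q(C_{w_0},d/2),\qquad w_2=S_q(C_{w_1},d/2).\tag{3.2}$$

It returns $w_1$ if $f(w_1,w_0)\le f(w_2,w_1)$, and $w_2$ otherwise.

By a *call* we mean access to one section $f(x,\cdot)$. The procedure $S_q$ solves $3^q$ auxiliary problems and evaluates $3^q-1$ further values of $f$, so it makes fewer than $2\cdot3^q$ calls.

**Remark 3.1.** Subproblems on contracted copies of the feasible set are used for convex minimization by Doikov and Nesterov [13]. Inequality (2.6) is a discrete analogue of the decay of the gap function along best response dynamics in monotone games [14]. The key point below is that two consecutive contracted problems improve the constant in the accuracy guarantee of the procedure used to solve them.

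**Theorem 3.2.** *Let $K$ be a nonempty closed convex subset of a real Banach space, and let $f$ be of type $(a,b,c)$. Then (1.1) has exactly one solution $\hat x$. Let $x_0\in K$ and $R>0$ satisfy $\|x_0-\hat x\|\le R$, put $q=\lceil8\sqrt\kappa\ln(160\kappa)\rceil$, and define*

$$x_{i+1}=S_q\big(K\cap B(x_i,2^{-i}R),\,2^{1-i}R\big).\tag{3.3}$$

*Then $\|x_i-\hat x\|\le2^{-i}R$ for all $i$, and each step makes at most $(160\kappa)^{10\sqrt\kappa}$ calls.*

*Proof.* Put $t=\kappa^{-1/2}\in(0,1]$. We first show, for all admissible $C,d$ and all $q\ge0$, that

$$G_C(S_q(C,d))\le5\Lambda(1-t/8)^qd^2.\tag{3.4}$$

If $w$ solves (3.1) and $y\in C_w$, then (2.4) gives

$$f(w,y)\ge f(x,y)-f(x,w)-4\Lambda d^2-\tfrac14\Lambda d^2\ge-5\Lambda d^2.$$

This is the case $q=0$.

Assume (3.4) for $q$, and denote its right side by $E$. For the points (3.2), put $p_i=f(w_{i+1},w_i)$ and $\delta_i=\|w_{i+1}-w_i\|$, $i=0,1$. The induction hypothesis gives $G_C(w_0)\le E$ and $G_{C_{w_i}}(w_{i+1})\le E/4$. By (2.6),

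$$G_C(w_{i+1})\le\tfrac12(E+p_i).\tag{3.5}$$

Since $w_{i+1}\in C_{w_i}$, (2.3) gives

$$p_i+b\delta_i^2\le-f(w_i,w_{i+1})\le G_C(w_i)\le E.\tag{3.6}$$

For $i=1$, the last inequality follows from (3.5) and $p_0\le E$.

Let $z=(1-t)w_1+tw_2$. Since $w_1\in C_{w_0}$ and $w_2\in C_{w_1}$, we can write $z=w_0+(\frac12+\frac t4)(y-w_0)$ with $y\in C$. By (2.5),

$$f(w_0,z)\ge-(1+t/2)E.\tag{3.7}$$

Now $\Lambda\|w_1-z\|^2=b\delta_1^2$. Using (2.2) and (3.7) on the left, and convexity and (3.6) on the right, we obtain

$$p_0-(1+t/2)E-b\delta_1^2\le f(w_1,z)\le tf(w_1,w_2)\le-tp_1-tb\delta_1^2.$$

By (3.6), $b\delta_1^2\le E-p_1$. It follows that

$$p_0+tp_1\le(1+t/2)E+(1-t)(E-p_1),$$

that is, $p_0+p_1\le(2-t/2)E$. Thus $\min\{p_0,p_1\}\le(1-t/4)E$. By (3.5), the returned point has $G_C\le(1-t/8)E$. This proves (3.4).

We turn to existence. Let $C\subset K$ be nonempty, bounded, closed, and convex, and put $v_q=S_q(C,d)$. By (2.3) and (2.5),

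$$b\|v_q-v_{q'}\|^2\le2G_C(v_q)+2G_C(v_{q'}).$$

By (3.4), the sequence is Cauchy and has a limit $v\in C$. For $y\in C$,

$$f(y,v)\le\liminf_qf(y,v_q)\le\liminf_q\big(-f(v_q,y)\big)\le0.$$

Apply this to $y_\theta=v+\theta(y-v)$, $0<\theta\le1$. By convexity and (2.3),

$$\theta f(v,y)\ge f(v,y_\theta)\ge-s(v,y_\theta)\ge-4\Lambda\theta^2\|y-v\|^2.$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $f(v,y)\ge0$ for all $y\in C$.

Choose $\beta>0$ such that $f(x_0,y)\ge-\beta(1+\|y-x_0\|)$ on $K$, and then $\rho>0$ with $b\rho^2>\beta(1+\rho)$. Take $C=K\cap B(x_0,\rho)$. Then

$$b\|v-x_0\|^2\le-f(x_0,v)\le\beta(1+\|v-x_0\|),$$

so $\|v-x_0\|<\rho$. Thus $v$ is a local minimizer of $f(v,\cdot)$ on $K$, and hence a global one. Therefore $\hat x=v$ solves (1.1). Uniqueness follows from (2.3).

Finally, our choice of $q$ gives $5\Lambda(1-t/8)^q\le b/32$. Suppose that $\|x_i-\hat x\|\le R_i:=2^{-i}R$. Then $\hat x$ belongs to $C=K\cap B(x_i,R_i)$, and

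$$b\|x_{i+1}-\hat x\|^2\le-f(x_{i+1},\hat x)\le2G_C(x_{i+1})\le\frac b{16}(2R_i)^2=bR_{i+1}^2.$$

The number of calls per step is at most $2\cdot3^q\le6(160\kappa)^{8\sqrt\kappa\ln3}\le(160\kappa)^{10\sqrt\kappa}$. □

**Remark 3.3.** The number $\rho$ in the proof is an admissible $R$, and it is determined by $b$ and the single section $f(x_0,\cdot)$. Compared with [4, Theorem 3.2], reflexivity, the auxiliary function, the compactness condition, and the solvability assumption are removed. Affine sections are replaced by convex ones, and a linear rate is obtained. In exchange, the iteration is different, $K$ is closed, and (1.3) is assumed at all triples.

By (2.3) and (2.4), the next theorem has weaker hypotheses.

**Theorem 3.4.** *Let $K$ be as in Theorem 3.2 and let $f$ be convex. Suppose that, for some $L\ge2b>0$ and all $x,y,z\in K$,*

$$s(x,y)\ge b\|x-y\|^2,\qquad f(x,y)+f(y,z)\ge f(x,z)-\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).\tag{3.8}$$

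*Put $\Lambda=L$, $\kappa=L/b$, and $q=\lceil4\kappa\ln(160\kappa)\rceil$. Then (1.1) has exactly one solution $\hat x$. If $\|x_0-\hat x\|\le R$, the scheme (3.3) satisfies $\|x_i-\hat x\|\le2^{-i}R$, with at most $(160\kappa)^{5\kappa}$ calls per step.*

*Proof.* Taking $z=x$ in (3.8) gives $s(x,y)\le L\|x-y\|^2$, so (2.3) holds. It suffices to prove (3.4) with $1-1/(4\kappa)$ in place of $1-t/8$, since the rest of the preceding proof uses only that estimate, (2.3), and convexity.

The case $q=0$ follows from (3.1) and (3.8). In the induction step, (3.5) and (3.6) remain valid, as does (3.7) with $t=1$. Put $\sigma=b(\delta_0^2+\delta_1^2)$. By (3.6), $p_0+p_1\le2E-\sigma$. By (3.6)–(3.8),

$$p_0+p_1\le-f(w_0,w_2)+(\kappa/2-1)\sigma\le\tfrac32E+(\kappa/2-1)\sigma.$$

Combining the two bounds with weights $1-2/\kappa$ and $2/\kappa$ gives $p_0+p_1\le(2-1/\kappa)E$. Now apply (3.5). □

**Corollary 3.5.** *Let $K$ be as in Theorem 3.2, and let the bifunction (1.2) be convex. Suppose that $T$ is $\beta$-Lipschitz and that, for some $b,\lambda>0$ and all $x,y,z\in K$,*

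$$\eta(x,y)=\eta(x,z)+\eta(z,y),\qquad\|\eta(x,y)\|\le\lambda\|x-y\|,\qquad\langle T(x)-T(y),\eta(x,y)\rangle\ge b\|x-y\|^2.$$

*Then Theorem 3.4 applies with $L=\max\{\beta\lambda,2b\}$.*

*Proof.* We have $s(x,y)=\langle T(x)-T(y),\eta(x,y)\rangle$ and $f(x,y)+f(y,z)-f(x,z)=\langle T(y)-T(x),\eta(z,y)\rangle$. These identities give (3.8). □

We now show that a large cost per step is unavoidable. A *deterministic method* knows $X,K,a,b,c,x_0$, and $R$. It makes calls at adaptively chosen points of $K$, may perform arbitrary computations between calls, and then outputs a point. This model includes (3.3), the iteration of [4], and extragradient methods, whatever auxiliary functions they use. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [15].

**Theorem 3.6.** *Let $m\ge2$ and $N\ge1$ be integers, and put $R=13\sqrt m$. There are a finite-dimensional normed space $X$ and a polytope $K\subset X$ containing $x_0=0$ with the following property. For every deterministic method making at most $N$ calls, there is a bifunction of type $(-900m^6,\frac18,-335m^3)$ whose solution satisfies $\|\hat x\|\le R$ and for which the output $z$ satisfies*

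$$\|z-\hat x\|\ge\frac R{52}\,2^{-N/2^{m-1}}.\tag{3.9}$$

*For these constants, (2.1) gives $\kappa\le(12m)^6$.*

*Proof.* Put $n=2^{m-1}$, $r=\lfloor N/n\rfloor+1$, and $D=r(n+1)-1$, so that $D\ge N+1$. Take the $M$-ary tree with levels $0,\dots,D$, where $M$ will be large in terms of $m$ and $N$. Its nodes split into copies $B$ of $\mathcal T$, which we call blocks. A block rooted at level $i(n+1)$ has generation $i=i(B)$. With the norm of Lemma 2.7 on each block and $g$ from Lemma 2.8, define

$$\|x\|^2=\sum_B\|x_B\|^2,\qquad K=\prod_B2^{-i(B)}P,\qquad f_0(x,y)=\sum_B4^{-i(B)}g(2^{i(B)}x_B,2^{i(B)}y_B).$$

By scaling and the Cauchy–Schwarz inequality, $f_0$ has the same type as $g$. Each level is an antichain, so (2.8) shows that the Euclidean norm satisfies

$$|x|^2\le m(n+1)\|x\|^2.\tag{3.10}$$

This constant does not depend on $M$.

For orthonormal vectors $u_0=e_{\rm root},u_1,\dots,u_D$, put

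$$H_u(x)=20m\Big(\sum_{l=0}^{D-1}\big(\langle u_{l+1},x\rangle u_l-\langle u_l,x\rangle u_{l+1}\big)-u_0\Big),\qquad f_u(x,y)=f_0(x,y)+\langle H_u(x),y-x\rangle.$$

The linear part of $H_u$ is skew. Hence the added term contributes $\langle H_u(x)-H_u(z),y-x\rangle$ to the left side of (1.3). So $f_u$ has the required type whenever $H_u:X\to X^*$ is $320m^3$-Lipschitz. In that case its solution $\hat x$ satisfies

$$\tfrac18\|\hat x\|^2\le-f_u(0,\hat x)\le20m\,\hat x_{\rm root}\le20m,$$

and therefore $\|\hat x\|\le R$.

*Step 1: coordinate vectors along a branch.* Let $\omega_0,\dots,\omega_D$ be a branch, and write $H_\omega,f_\omega$ for the choice $u_l=e_{\omega_l}$. In a block met by the branch, the skew form in parentheses is $-\Omega_0^v$, where $v$ is the indicator of the branch in that block. By the first two bounds in (2.8), an edge joining blocks $B$ and $B'$ contributes at most $\|h_B\|\|k_{B'}\|+\|h_{B'}\|\|k_B\|$ to that form. Thus $H_\omega$ has Lipschitz constant at most $20m(15m^2+2)\le310m^3$.

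Let $\bar x$ be the solution for $f_\omega$. We claim that

$$\bar x_{\omega_D}\ge2^{-r}.\tag{3.11}$$

Let $B$ be the block of generation $i$ on the branch, and put $\xi=2^i\bar x_B$. Denote by $\alpha_i$ and $\beta_i$ the coordinates of $\xi$ at the first and last nodes of the branch in $B$. Set $\beta_{-1}=\frac12$ and $\alpha_r=0$. Test (1.1) with the point obtained from $\bar x$ by replacing $\bar x_B$ with $2^{-i}v$. After multiplication by $4^i$, this gives

$$
\begin{aligned}
0&\le g(\xi,v)+20m\big[\beta_i-\alpha_i-2\beta_{i-1}(1-\alpha_i)+\tfrac12\alpha_{i+1}(1-\beta_i)\big]\\
&=g(\xi,v)+20m\big[(1-2\beta_{i-1})(1-\alpha_i)-(1-\tfrac12\alpha_{i+1})(1-\beta_i)\big].
\end{aligned}
$$

If $\beta_{i-1}\ge\frac12$, Lemma 2.8 yields $0\le5m-10m(1-\beta_i)$, so $\beta_i\ge\frac12$. Induction proves (3.11).

*Step 2: hiding the branch.* We may assume that the method makes exactly $N$ calls, at $z_1,\dots,z_N$. Write $z_{N+1}=z$. For $l\le N+1$ we choose $\omega_l$ and $u_l$ just after $z_l$ is announced, and we choose the remaining ones at the end.

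Consider the $M$-dimensional coordinate space of the children of $\omega_{l-1}$. Let $W$ be the span of the orthogonal projections onto this space of all points announced so far, and let $\pi$ be the orthogonal projection onto $W$. Since $\dim W\le N+1$, some child $\omega_l$ satisfies $|\pi e_{\omega_l}|^2\le(N+1)/M$. Let $u_l$ be the Euclidean normalization of $e_{\omega_l}-\pi e_{\omega_l}$. Then

$$|u_l-e_{\omega_l}|\le\tau:=\big(2(N+1)/M\big)^{1/2},\qquad\langle u_l,z_i\rangle=0\quad(i\le\min\{l,N+1\}).$$

The $u_l$ are supported on different levels, so they are orthonormal. The value $H_u(z_i)$ depends only on $z_i$ and $u_0,\dots,u_i$. Thus the section $f_u(z_i,\cdot)$ can be returned at the $i$th call, and all answers agree with the final bifunction $f_u$.

*Step 3: comparison.* The differences $u_l-e_{\omega_l}$ are mutually orthogonal, and the skew tridiagonal matrix in the definition of $H_u$ has Euclidean operator norm at most $2$. Hence the linear map $H_u-H_\omega$ has Euclidean operator norm at most $80m\tau$. By (3.10), its norm from $X$ to $X^*$ is at most $\zeta:=80m^2(n+1)\tau$. For large $M$ we have $\zeta\le10m^3$, so $f_u$ has the required type. Its solution $\hat x$ satisfies

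$$\tfrac18\|\hat x-\bar x\|^2\le-f_u(\bar x,\hat x)\le f_\omega(\bar x,\hat x)-f_u(\bar x,\hat x)\le\zeta R\|\hat x-\bar x\|.$$

Thus $\|\hat x-\bar x\|\le8\zeta R$.

If $\|z\|>2R$, then (3.9) is clear. Otherwise, $\langle u_D,z\rangle=0$ and (3.10) give $|z_{\omega_D}|\le2R\tau\sqrt{m(n+1)}$. Both error terms tend to zero as $M\to\infty$, uniformly over methods. By (3.11), we can therefore fix $M$, depending only on $m$ and $N$, so that $\hat x_{\omega_D}-z_{\omega_D}\ge2^{-r-1}$. Since $\omega_D$ is a leaf, (2.8) gives

$$\|z-\hat x\|\ge\sqrt m\,2^{-r-1}\ge\frac R{52}\,2^{-N/n}.$$

Finally, $\kappa=16(335^2+450)m^6\le(12m)^6$. □

**Remark 3.7.** Let $\mathcal N(\kappa,\varepsilon)$ be the least number of calls with which deterministic methods can guarantee error at most $\varepsilon R$. The worst case is taken over all Banach spaces, closed convex sets, and bifunctions of type $(a,b,c)$ whose condition number (2.1) is at most $\kappa$. For $\kappa\ge24^6$ and $0<\varepsilon<1/52$, Theorem 3.2 and Theorem 3.6 with $m=\lfloor\kappa^{1/6}/12\rfloor$ give

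$$2^{\kappa^{1/6}/12-2}\log_2\frac1{52\varepsilon}\le\mathcal N(\kappa,\varepsilon)\le(160\kappa)^{10\sqrt\kappa}\Big\lceil\log_2\frac1\varepsilon\Big\rceil.$$

Thus the dependence on the accuracy in Theorem 3.2 has the optimal order, and exponential dependence on a power of $\kappa$ is necessary. We have not determined the correct power, which lies between $1/6$ and $1/2$. The lower bound concerns the worst case over spaces. When a strongly convex function of moderate size on the unit ball is available, the method of [8] is much cheaper.
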